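\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Duality for Sensitivity Bounds under Misspecified Latent-State Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{chen2025} bounds a parameter of a dynamic structural model by optimizing over latent distributions that have fixed marginals and lie in a Kullback--Leibler ball. The main theorem of that paper expresses the bound through entropic optimal transport. We give a short, self-contained proof of the whole theorem. Our hypotheses are implied by the original ones: the reference law is equivalent to the product of the marginals, with a log-density integrable under that product; the structural multipliers enter linearly and form a vector space; and the model's functions are measurable and dominated by sums of integrable functions of one coordinate. The proof minimizes an exponential integral over a convex set of exponents, and the parallelogram law makes the resulting densities converge. This one step gives the minimax duality and leads to the optimal potentials. No compactness, separation, minimax or transport theorem is invoked.
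\end{abstract}

\section{Introduction}

Counterfactuals computed from a dynamic structural model depend on the law assumed for its latent states. \citet{chen2025} measures this dependence by minimizing a scalar parameter over a set of alternative laws. These have prescribed marginals, lie in a Kullback--Leibler (KL) ball around a reference law, and satisfy the model's moment and structural restrictions. Theorem 1 of that paper makes the bound computable, and it has three parts. First, the bound equals its Lagrangian dual, whose inner problem is an entropic optimal transport (EOT) problem. Second, the EOT problem has an attained dual, essentially unique potentials, and a unique solution of exponential form. Third, the multiplier on the KL constraint can be restricted to be positive.

In this paper, we prove all three parts from basic integration theory. We assume that the reference law is equivalent to the product of the marginals with an integrable log-density, that the structural multipliers enter linearly and form a vector space, and that the model's functions are dominated by sums of integrable functions of one coordinate. These conditions follow from the original ones. Semicontinuity is not needed, and the KL radius may be zero.

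The theorem contains two existence problems. One must find a distribution that satisfies infinitely many constraints and attains the dual value, and one must find integrable potentials for an unbounded cost. The original proof imports a separate theory for each.

We solve both by minimizing $\E_{F_0}[e^h]$ over a convex set of exponents $h$, where $F_0$ is the reference law. Along a minimizing sequence, $e^{h_n/2}$ is Cauchy in $L^2(F_0)$, as in the proof of the projection theorem in a Hilbert space. The first-order condition at the limit gives all the constraints at once. For the minimax duality, we divide the Lagrangian by the KL multiplier, so that this multiplier also enters the exponent linearly and needs no constraint qualification. For the potentials, we apply Fatou's lemma to the exponents. The third part of the theorem follows in one line from the nonnegativity of the KL divergence.

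\subsection{Related Literature}

\noindent\textit{Duality for sensitivity bounds.} The framework of \citet{chen2025} builds on \citet{cc2023}. Its proof of the minimax duality uses the theorem of \citet{fan1953}, weak compactness of the set of couplings, and weak lower semicontinuity of the cost and of the divergence. The EOT duality is quoted from \citet{nutz2022} and \citet{nw2022}. The third part is deduced, under continuity, from a theorem on the convergence of EOT to optimal transport. A revision, \citet{chen2026}, states all three parts for measurable functions, assuming a positive radius and a reference law with the prescribed marginals. As outlined in its Section 2.3, it makes two successive interchanges of infimum and supremum, the second by Slater's condition, and obtains a primal minimizer by compactness. Our proof covers both versions and uses none of these tools.

\textit{Entropic optimal transport.} \citet{nutz2022} first constructs the primal minimizer, derives its exponential form by approximation with finitely many constraints, and then establishes integrability of the potentials and duality. \citet{dmg2020} maximize the dual directly for bounded costs, using estimates on entropic $c$-transforms. \citet{bg2027} extend that method to two marginals and integrable costs with an additive lower bound. Their argument combines transform estimates, localization, weak $L^1$ compactness and upper semicontinuity. We also start from the dual, but a Cauchy estimate and Fatou's lemma replace those four steps, for any number of marginals.

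\textit{Information projections.} The ideas we use have clear precedents. \citet{csiszar1975} proves convergence of primal minimizing sequences by a parallelogram identity. Closest to our key step, \citet{cm2003,cm2008} prove convergence in variation on the dual side, for reverse projections onto log-convex sets and for likelihood-maximizing sequences in exponential families. Lemma \ref{lem:minimax} adapts that idea to couplings. Minimizing an exponential integral as the dual of an information projection appears in \citet{bd1995}. Lemma \ref{lem:gibbs} is the classical Gibbs variational identity. Lemma \ref{lem:sums} is an easy case of the closedness results for sums in \citet{bl1992} and \citet{rt1993}. The identity \eqref{eq:gap} is also known; see \citet[Lemma 2.13]{bg2027}. Treating the divergence as the objective and the parameter as a constraint is the viewpoint of the robustness metric in \citet{spini2021} and \citet[Section 5.3]{chen2025}. Our contribution is to combine these ideas so that one elementary lemma settles both existence problems.

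\medskip
\noindent\textbf{Outline:} Section \ref{sec:method} sets up the problem and states the theorem. Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the complete proof.

\medskip
\noindent\textbf{Notation:} Let $(\mU_i,\nu_i)$, $i=1,\dots,k$, be probability spaces. Their product $\mU$ carries the product $\sigma$-algebra and has generic element $U=(U_1,\dots,U_k)$. Write $F_\otimes:=\bigotimes_i\nu_i$, and let $\Pi$ be the set of probability measures on $\mU$ with marginals $\nu_1,\dots,\nu_k$. The symbol $\sim$ means mutual absolute continuity. Let $\mA$ be the vector space of \emph{additive} functions $a(U)=\sum_i\phi_i(U_i)$, with each $\phi_i$ real-valued and $\nu_i$-integrable. The mean $\bar a:=\E_F[a]$ is the same for every $F\in\Pi$, and $\mA_0:=\{a\in\mA:\bar a=0\}$. A measurable $f:\mU\to\R$ is \emph{dominated} if $|f|\le a$ for some $a\in\mA$. Dominated functions form a vector space and are integrable under every $F\in\Pi$.

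\section{Duality for Time-Homogeneous Models}\label{sec:method}

Section \ref{sec:set} recalls the perturbation set of \citet{chen2025}. Section \ref{sec:duality} defines the bound and states the duality theorem.

\subsection{Definition of Perturbation Set}\label{sec:set}

Fix a reference probability measure $F_0$ on $\mU$ and a radius $\delta\ge0$. The candidate laws are
\[
\mF:=\{F\in\Pi: D_{KL}(F\|F_0)\le\delta\},
\]
where $D_{KL}(F\|Q):=\E_F[\log(dF/dQ)]$ if $F\ll Q$, and $D_{KL}(F\|Q):=+\infty$ otherwise. For probability measures, the integrand has an $F$-integrable negative part. By Jensen's inequality, the divergence is nonnegative and vanishes only at $F=Q$. In the leading application, $k=2$, $U$ consists of two consecutive latent states, and $\nu_1=\nu_2$ is their stationary law.

\subsection{Framework and Duality}\label{sec:duality}

Let $(\theta,v)\in\Theta\times\mV$ be the model primitives. The model supplies a real-valued objective $s$, an $\R^{d_P}$-valued moment function $m$ with target $P$, and a real-valued structural function $\psi$ indexed by multipliers $g\in\mG$. With $\inf\emptyset=+\infty$, the lower bound is
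\begin{equation}\tag{Primal}\label{eq:primal}
\begin{aligned}
\kappa(\delta,P):={}&\inf_{(\theta,v,F)\in\Theta\times\mV\times\mF}\E_F[s(U;\theta,v)]\\
&\text{s.t.}\quad \E_F[m(U;\theta,v)]=P,\qquad \sup_{g\in\mG}\E_F[\psi(U;\theta,v,g)]=0.
\end{aligned}
\end{equation}
For $\lambda\in\R^{d_P}$ and $\lambda_{KL}\ge0$, define
\begin{align*}
c(U;\theta,v,g,\lambda)&:=s(U;\theta,v)+\lambda^Tm(U;\theta,v)+\psi(U;\theta,v,g),\\
\mC(\theta,v,g,\lambda,\lambda_{KL})&:=\inf_{F\in\Pi}\bigl\{\E_F[c(U;\theta,v,g,\lambda)]+\lambda_{KL}D_{KL}(F\|F_0)\bigr\},
\end{align*}
with the convention $0\cdot\infty=0$.\footnote{One may instead take this infimum over any subset of $\Pi$ that contains all couplings of finite divergence, such as the couplings with a Lebesgue density when $F_0$ has one. The theorem and its proof are unchanged.}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\roman*)]
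\item $F_0\sim F_\otimes$, and $\rho:=\log(dF_\otimes/dF_0)$ belongs to $L^1(F_\otimes)$.
\item $\mG$ is a real vector space, and $\psi$ is linear in $g$.
\item For each $(\theta,v,g)$, the functions $s$, $\psi$ and the components of $m$ are dominated.
\end{enumerate}
\end{assumption}

Assumption 1 of \citet{chen2025} implies these conditions. It requires $F_0\ll F_\otimes$ and a finite log-density $\log(dF_\otimes/dF_0)$, so the two laws are equivalent. Its class $\mG$ is a symmetric convex cone, hence a vector space, and linearity of $\psi$ is part of the framework. Its semicontinuity condition gives measurability. Finally, its growth condition bounds $|\rho|+|s|+\|m\|_1+|\psi|$ by $C(1+\sum_i d_i(U_i,\hat U_i)^p)$, which lies in $\mA$ because the marginals have finite $p$-th moments. The same reasoning applies to Assumption 1 of \citet{chen2026}, where equivalence and measurability are explicit.

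\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and let $\delta\ge0$ and $P\in\R^{d_P}$.
\begin{enumerate}[label=(\roman*)]
\item (Minimax Duality) In $[-\infty,+\infty]$,
\begin{equation}\tag{Dual}\label{eq:dual}
\kappa(\delta,P)=\inf_{(\theta,v)\in\Theta\times\mV}\ \sup_{\lambda\in\R^{d_P},\,\lambda_{KL}\ge0,\,g\in\mG}\bigl\{\mC(\theta,v,g,\lambda,\lambda_{KL})-\lambda_{KL}\delta-\lambda^TP\bigr\}.
\end{equation}
The two problems also have the same value for each fixed $(\theta,v)$, and the infimum over $F$ in \eqref{eq:primal} is then attained whenever some $F$ is feasible.

\item (Entropic Optimal Transport Duality) Fix $(\theta,v,g,\lambda)$ and $\lambda_{KL}>0$, and omit these arguments from $c$ and $\mC$. Then
\begin{equation}\label{eq:eot}
\mC=\max_{\phi_i\in L^1(\nu_i)}\Bigl\{\sum_{i=1}^k\E_{\nu_i}[\phi_i]-\lambda_{KL}\E_{F_0}\exp\Bigl(\frac{\sum_i\phi_i(U_i)-c(U)}{\lambda_{KL}}\Bigr)+\lambda_{KL}\Bigr\}.
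\end{equation}
The maximizers $\phi_i^*$ are almost surely unique up to additive constants with sum zero, and $\mC=\sum_i\E_{\nu_i}[\phi_i^*]$. The infimum defining $\mC$ has a unique minimizer $F^*$, given by
\[
\frac{dF^*}{dF_0}(U)=\exp\Bigl(\frac{\sum_i\phi_i^*(U_i)-c(U)}{\lambda_{KL}}\Bigr)\qquad F_0\text{-a.s.}
\]

\item (Positive Multipliers) For each $(\theta,v,g,\lambda)$, the objective in \eqref{eq:dual} has the same supremum over $\lambda_{KL}>0$ as over $\lambda_{KL}\ge0$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm} contains Theorem 1 of both \citet{chen2025} and \citet{chen2026}. Parts (i) and (ii) rest on Lemma \ref{lem:minimax}: if the EOT values of a convex family of costs have a common upper bound, then a single coupling achieves that bound for the whole family. Part (i) applies this to the family of rescaled Lagrangians, and part (ii) to a family with one member.

\begin{remark}\leavevmode
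\begin{enumerate}[label=(\roman*)]
\item Concerning $c$, the proof of part (ii) uses only that it is $F_\otimes$-integrable and bounded below by an element of $\mA$. For real-valued costs, $k=2$ and $F_0=F_\otimes$, this is the hypothesis of \citet{bg2027}. The shorter argument therefore does not come from a stronger assumption.
\item Part (iii) does not assert that $\mC$ is continuous at $\lambda_{KL}=0$, which can fail \citep[Section 5]{nutz2022}. If $F_0=F_\otimes$ is uniform on $[0,1]^2$ and $c=\mathbf 1\{U_1\ne U_2\}$, then $\mC=0$ at $\lambda_{KL}=0$ and $\mC=1$ otherwise. A jump in this direction does no harm to a supremum.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{ass}, the minimax duality and the EOT duality behind the bounds of \citet{chen2025} follow from the same minimization of an exponential integral. Completeness of $L^2$ supplies the limit, so the argument needs neither a topology on the latent space nor a strictly feasible distribution.

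\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Supporting Lemmas}

Let $\mD$ be the set of measurable $f:\mU\to\R$ such that $f\ge b$ for some $b\in\mA$. It contains every dominated function. For $F\in\Pi$ and $f\in\mD$, put
\[
L(F,f):=\E_F[f]+D_{KL}(F\|F_0)\in(-\infty,+\infty].
\]

\begin{lemma}[Gibbs Identity]\label{lem:gibbs}
Let $a\in\mA$ and $f\in\mD$, and suppose $dQ=e^{a-f}dF_0$ is a probability measure. Then $L(F,f)=\bar a+D_{KL}(F\|Q)$ for every $F\in\Pi$.
\end{lemma}

\begin{proof}
Since $Q\sim F_0$, both sides are infinite unless $F\ll F_0$. In that case, integrate $f+\log\frac{dF}{dF_0}=a+\log\frac{dF}{dQ}$ under $F$. Each term has an integrable negative part.
\end{proof}

\begin{lemma}[Common Coupling]\label{lem:minimax}
Let $\mK\subseteq\mD$ be nonempty and convex, and let $M\in\R$ satisfy $\inf_{F\in\Pi}L(F,f)\le M$ for every $f\in\mK$. Then there is $F^*\in\Pi$ such that
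\[
L(F^*,f)\le M\qquad\text{for every }f\in\mK.
\]
Moreover, $e^{a_n-f_n}\to Z\,dF^*/dF_0$ in $L^1(F_0)$ for some $a_n\in\mA_0$, $f_n\in\mK$ and constant $Z>0$.
\end{lemma}

\begin{proof}
Define
\[
\mH:=\{a-f: a\in\mA_0,\ f\in\mK,\ a-f\text{ is bounded above}\},\qquad Z:=\inf_{h\in\mH}\E_{F_0}[e^h].
\]
The set $\mH$ is convex. Every $f\in\mK$ occurs in it: if $f\ge b\in\mA$, take $a=b-\bar b$. For $h=a-f\in\mH$, Lemma \ref{lem:gibbs} applied to $a-\log\E_{F_0}[e^h]$ gives $L(F,f)\ge-\log\E_{F_0}[e^h]$ for all $F\in\Pi$. Hence $e^{-M}\le Z<\infty$.

\medskip
\noindent\textbf{Convergence.} Choose $h_n=a_n-f_n\in\mH$ with $\E_{F_0}[e^{h_n}]\to Z$. Since $(h_n+h_j)/2\in\mH$,
\begin{align*}
\E_{F_0}\bigl[(e^{h_n/2}-e^{h_j/2})^2\bigr]
&=\E_{F_0}[e^{h_n}]+\E_{F_0}[e^{h_j}]-2\E_{F_0}[e^{(h_n+h_j)/2}]\\
&\le\E_{F_0}[e^{h_n}]+\E_{F_0}[e^{h_j}]-2Z\longrightarrow0
\end{align*}
as $n,j\to\infty$. Thus $e^{h_n/2}$ converges in $L^2(F_0)$. By the Cauchy--Schwarz inequality, $e^{h_n}$ converges in $L^1(F_0)$ to some $q\ge0$ with $\E_{F_0}[q]=Z$. Define the probability measure $dF^*:=(q/Z)\,dF_0$.

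\medskip
\noindent\textbf{First-order condition.} Fix $h\in\mH$ and put $X:=h-\log q$, which is finite $F^*$-a.s. For $0<t<1$, convexity of $\mH$ gives
\[
Z\le\E_{F_0}[e^{(1-t)h_n}e^{th}]\longrightarrow\E_{F_0}[q^{1-t}e^{th}]=Z\,\E_{F^*}[e^{tX}]<\infty.
\]
The limit holds because $e^{th}$ is bounded and $\E_{F_0}|e^{(1-t)h_n}-q^{1-t}|\le(\E_{F_0}|e^{h_n}-q|)^{1-t}$, by the inequality $|x^{1-t}-y^{1-t}|\le|x-y|^{1-t}$ and Jensen's inequality. So $(e^{tX}-1)/t$ is $F^*$-integrable with nonnegative mean. It decreases to $X$ as $t\downarrow0$. By monotone convergence, $X\in L^1(F^*)$ and
\begin{equation}\label{eq:foc}
\E_{F^*}[h-\log q]\ge0\qquad\text{for every }h\in\mH.
\end{equation}

\noindent\textbf{Marginals and value.} For measurable $B\subseteq\mU_i$, adding any real multiple of $\mathbf 1_B(U_i)-\nu_i(B)$ to $h$ keeps it in $\mH$. Then \eqref{eq:foc} forces $F^*(U_i\in B)=\nu_i(B)$, so $F^*\in\Pi$. Given $f\in\mK$, choose $a\in\mA_0$ with $h=a-f\in\mH$. Integrating $f+\log(q/Z)=a-(h-\log q)-\log Z$ under $F^*$ and using \eqref{eq:foc} gives $L(F^*,f)\le-\log Z\le M$.
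\end{proof}

\begin{lemma}[Limits of Additive Functions]\label{lem:sums}
If $a_n\in\mA$ and $a_n\to w\in L^1(F_\otimes)$ holds $F_\otimes$-a.s., then $w$ agrees $F_\otimes$-a.s.\ with an element of $\mA$.
\end{lemma}

\begin{proof}
Let $U$ and $Y$ be independent with law $F_\otimes$. Let $Y^i$ be $Y$ with its $i$-th coordinate replaced by $U_i$, so that $Y^i$ also has law $F_\otimes$. Additivity gives
\[
a_n(U)=\sum_{i=1}^k a_n(Y^i)-(k-1)a_n(Y).
\]
In the limit, the same identity holds almost surely for $w$. Integrating out $Y$ by Fubini's theorem yields $w(U)=\sum_i\E_{F_\otimes}[w\mid U_i]-(k-1)\E_{F_\otimes}[w]$ almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}[Proof of parts (i) and (iii)]
Fix $(\theta,v)$ and omit it from the notation. The set
\[
\mW:=\{\lambda^T(m-P)+\psi(\cdot\,;g):\lambda\in\R^{d_P},\ g\in\mG\}
\]
is a vector space of dominated functions. A coupling $F\in\Pi$ is feasible exactly when $D_{KL}(F\|F_0)\le\delta$ and $\E_F[\ell]=0$ for all $\ell\in\mW$. For the $\ell$ associated with $(\lambda,g)$, the objective in \eqref{eq:dual} is
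\[
\Phi(\ell,\lambda_{KL}):=\inf_{F\in\Pi}\bigl\{\E_F[s+\ell]+\lambda_{KL}D_{KL}(F\|F_0)\bigr\}-\lambda_{KL}\delta.
\]
Since $D_{KL}\ge0$, we have $\Phi(\ell,\lambda_{KL})\ge\Phi(\ell,0)-\lambda_{KL}\delta$. Letting $\lambda_{KL}\downarrow0$ proves (iii).

Let $r:=\sup_{\ell\in\mW,\,\lambda_{KL}\ge0}\Phi(\ell,\lambda_{KL})$. Then $r\ge\Phi(0,0)>-\infty$, and every feasible $F$ satisfies $\E_F[s]\ge r$. If $r=+\infty$, no $F$ is feasible and both values are $+\infty$. Otherwise, consider
\[
\mK:=\{t(s-r+\ell):t>0,\ \ell\in\mW\},
\]
which is convex because $\mW$ is a vector space. Its members satisfy
\[
\inf_{F\in\Pi}L\bigl(F,t(s-r+\ell)\bigr)=t\bigl(\Phi(\ell,1/t)-r\bigr)+\delta\le\delta.
\]
Lemma \ref{lem:minimax} with $M=\delta$ gives $F^*\in\Pi$ such that
\[
t\,\E_{F^*}[s-r+\ell]+D_{KL}(F^*\|F_0)\le\delta\qquad\text{for all }t>0,\ \ell\in\mW.
\]
Replacing $\ell$ by its real multiples shows that $\E_{F^*}[\ell]=0$. Letting $t\downarrow0$ shows that $D_{KL}(F^*\|F_0)\le\delta$, and letting $t\uparrow\infty$ shows that $\E_{F^*}[s]\le r$. Thus $F^*$ is feasible and attains $r$. Taking the infimum over $(\theta,v)$ proves (i).
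\end{proof}

\begin{proof}[Proof of part (ii)]
Put $f:=c/\lambda_{KL}$, so that $\mC=\lambda_{KL}\inf_{F\in\Pi}L(F,f)$. Since $F_0\sim F_\otimes$, ``almost surely'' refers to either measure.

\medskip
\noindent\textbf{Existence of potentials.} Apply Lemma \ref{lem:minimax} with $\mK=\{f\}$ and $M=L(F_\otimes,f)=\E_{F_\otimes}[f+\rho]$, which is finite. We obtain $F^*\in\Pi$ and $a_n\in\mA_0$ with $e^{a_n-f}\to q=Z\,dF^*/dF_0$ in $L^1(F_0)$. Along a subsequence, $a_n\to w:=f+\log q$ almost surely in $[-\infty,\infty)$. The inequality $|x|\le2e^x-x$, together with $dF_0=e^{-\rho}dF_\otimes$ and $\bar a_n=0$, gives
\[
\E_{F_\otimes}|a_n-f-\rho|\le2\,\E_{F_0}[e^{a_n-f}]+\E_{F_\otimes}[f+\rho]\longrightarrow2Z+M.
\]
By Fatou's lemma, $w\in L^1(F_\otimes)$; in particular, $q>0$ almost surely. By Lemma \ref{lem:sums}, $w-\log Z$ agrees almost surely with some $a^*\in\mA$. Hence $dF^*/dF_0=e^{a^*-f}$. Writing $\lambda_{KL}a^*=\sum_i\phi_i^*(U_i)$ gives the stated density.

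\medskip
\noindent\textbf{Optimality and uniqueness.} By Lemma \ref{lem:gibbs}, $L(F,f)=\bar a^*+D_{KL}(F\|F^*)$ for all $F\in\Pi$. So $F^*$ is the unique minimizer, and $\mC=\lambda_{KL}\bar a^*=\sum_i\E_{\nu_i}[\phi_i^*]$.

Now take any $\phi_i\in L^1(\nu_i)$ and put $a:=\sum_i\phi_i(U_i)/\lambda_{KL}$. Since $F^*\in\Pi$, the objective in \eqref{eq:eot} equals
\begin{equation}\label{eq:gap}
\lambda_{KL}\bigl(\bar a-\E_{F^*}[e^{a-a^*}]+1\bigr)=\mC-\lambda_{KL}\E_{F^*}\bigl[e^{a-a^*}-1-(a-a^*)\bigr],
\end{equation}
where both sides may be $-\infty$. The function $e^x-1-x$ is nonnegative and vanishes only at zero, and $F^*\sim F_\otimes$. The objective is therefore at most $\mC$, with equality exactly when $\sum_i(\phi_i-\phi_i^*)(U_i)=0$ almost surely. Integrating out all coordinates but one under $F_\otimes$ shows that this happens exactly when the differences $\phi_i-\phi_i^*$ are $\nu_i$-a.s.\ constants with sum zero.
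\end{proof}

\end{document}
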